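# A Strictly Monotone Perceptron Exists Only for Spheres and Root Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the distributions under which origin-centered halfspaces in $\mathbb R^n$ can be learned by a rule that stores only its hypothesis and lowers its true error with every counterexample. No regularity of the rule or the distribution is assumed. For an indecomposable distribution and $n\ge3$, such a rule exists if and only if, after a linear change of coordinates, the distribution is uniform on the sphere or is an invariant distribution on one of the root systems

$$A_n,\ B_n,\ D_n,\ E_6,\ E_7,\ E_8,\ F_4,\ H_3,\ H_4 .$$

The rule is then necessarily the reflection perceptron, and its expected error after $s$ examples is at most $160\,n/s$. For all other distributions with a positive Lipschitz density, a rule that merely never increases its error cannot leave certain initial hypotheses at all.

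**Keywords:** Halfspace learning, perceptron, monotone learning, reflection groups

## 1. Introduction

A learner that corrects one mistake usually risks creating others. The reflection $w'=w-2\langle w,x\rangle x$ in a misclassified unit vector $x$ is an exception: for uniform examples on the sphere it never increases the error. This update goes back to Motzkin and Schoenberg (1954) and was used for learning by Hampson and Kibler (1999). Dasgupta et al. (2009) observed its monotonicity. Schmalhofer (2020) derived it from an adaptive learning rate, named it ADAPTIVEPERCEPTRON, and showed that it $(\epsilon,\delta)$-learns from $\mathcal O(\frac n\epsilon(\log\frac1\epsilon+\log\frac1\delta))$ examples.

This monotonicity holds for every single example and needs no memory beyond $w$. In comparison, the monotone learners of Bousquet et al. (2022) work for all distributions, but they store the sample and control only the expected error.

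Schmalhofer asks how far his sample bound generalizes. We ask instead: *which distributions admit any update rule with the same monotonicity?* One might expect every reasonable distribution to have a rule tailored to it. We show that, up to linear maps, only the sphere and the root systems of finite reflection groups have a strictly monotone rule in dimension $n\ge3$, unless the problem splits into smaller ones. Allowing the rule to skip examples adds no further positive Lipschitz density. For instance, under the uniform distribution on a solid cube, a monotone rule started at a random hypothesis almost surely never moves. Table 1 compares these results with earlier ones.

*Table 1: Monotone learning of halfspaces.*

| article | distribution | error decreases | result |
|---|---|---|---|
| Dasgupta et al. (2009) | uniform | surely | $\tilde{\mathcal O}(n\log\frac1\epsilon)$ label queries |
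| Schmalhofer (2020) | uniform | surely | $\mathcal O(\frac n\epsilon(\log\frac1\epsilon+\log\frac1\delta))$ examples |
| Bousquet et al. (2022) | arbitrary | in expectation | possible with the stored sample |
| Theorem 3 | arbitrary | surely, strictly | classification of distributions and rules |
| Theorem 8 | positive Lipschitz density | surely, weakly | only linear images of uniform |
| Theorem 10 | sphere, root systems | surely, strictly | $\mathcal O(\frac n\epsilon\log\frac1\delta)$ examples |

We know of no earlier necessary condition for such a rule. The closest results are geometric. Busemann (1955) characterized spaces of constant curvature by the flatness of all bisectors. As we will see, a monotone step puts a hyperplane into one bisector of the error metric. However, our metric spaces need not be manifolds, and in Theorem 8 only some bisectors are flat. Marc (2017) characterized the chamber graphs of reflection groups by their mirror symmetries, and we use his theorem for finite supports. That a corrective reflection reduces the number of misclassified roots is a classical property of Coxeter groups (Humphreys (1990)).

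Section 2 fixes the model, and Section 3 derives the only possible update. Section 4 proves the classification, our main result. Section 5 treats rules that may skip examples, and Section 6 bounds the error. Section 7 lists open problems.

## 2. Preliminaries

Let $\mu$ be a Borel probability measure on $S^{n-1}$, $n\ge2$, and write $h_w(z)=\operatorname{sgn}\langle w,z\rangle\in\{-1,0,1\}$. A labeled example $(x,b)$ with $b=\pm1$ is consistent with a *target* $u\neq0$ if $b\langle u,x\rangle\ge0$. A *hypothesis* is a vector $w$ with $\mu(w^\perp)=0$. By Fubini's theorem the set $\mathcal H$ of hypotheses contains almost every vector. The error of $w$ is

$$\operatorname{err}_u(w)=\mu\{z: h_u(z)h_w(z)=-1\}.$$

Thus points on the target hyperplane may carry either label and are not counted. For $w,w'\in\mathcal H$,

$$\operatorname{err}_u(w)-\operatorname{err}_u(w')=\tfrac12\,\mathbb E\big[h_u\,(h_{w'}-h_w)\big]. \tag{1}$$

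On $\mathcal H$ the error is a pseudometric $d(u,w)$, and $w_k\to w$ implies $d(w_k,w)\to0$. It is totally bounded because halfspaces have finite VC dimension (Dudley (1978)).

The examples $(x,b)$ and $(-x,-b)$ carry the same information. We therefore assume that $\mu$ is symmetric, with support $\Sigma$, and replace $(x,b)$ by the positive example $bx$.

A step $w\to w'$ is *safe for* $x$ if $\operatorname{err}_u(w')\le\operatorname{err}_u(w)$ for all $u$ with $\langle u,x\rangle\ge0$. A *rule* is any map $(w,x)\mapsto w'$ from $\mathcal H\times\Sigma$ to $\mathcal H$, and it may depend on $\mu$. It is *monotone* if all its steps are safe. It is *strictly monotone* if, in addition, $\operatorname{err}_u(w')<\operatorname{err}_u(w)$ whenever $\langle w,x\rangle<0<\langle u,x\rangle$.

A *linear image* of $\mu$ is the law of $Az/\|Az\|$ for an invertible matrix $A$. It poses the same learning problem in other coordinates. We call $\mu$ *decomposable* if $\mathbb R^n=V_1\oplus V_2$ for nonzero subspaces with $\mu(V_1\cup V_2)=1$. Then $\mu$ has a strictly monotone rule if and only if each part of positive mass has one. Indeed, the errors of the parts add, and a target may vanish on either part. So it suffices to study indecomposable distributions.

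Let $R_xz=z-2\langle z,x\rangle x$. A *root system* is a finite spanning set $\Phi\subset S^{n-1}$ with $R_\alpha\Phi=\Phi$ for all $\alpha\in\Phi$. The irreducible ones with $n\ge3$ are listed in the abstract. We use their standard properties from Humphreys (1990). A *root distribution* is either the uniform distribution on $S^{n-1}$, or a distribution whose support is an irreducible root system and which is invariant under its reflections. In both cases $\mu$ is invariant under $R_x$ for all $x\in\Sigma$.

## 3. Monotone Rules – The Algorithm

We begin by determining what a safe step can do. Fix $x\in S^{n-1}$. Every unit vector $z\ne\pm x$ is a positive multiple of a unique $y+tx$ with $y\perp x$, $\|y\|=1$ and $t\in\mathbb R$. The points with the same $y$ form an open half circle from $-x$ to $x$, which we call a *meridian* and order by $t$. Away from $\pm x$, let $\nu$ be the marginal of $y$ under $\mu$, and let $\mu_y$ be the conditional law on the meridian $y$.

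**Lemma 1 (balance)** *Let $w\to w'$ be safe for $x$ with $d(w,w')>0$. Then $\langle w,x\rangle<0<\langle w',x\rangle$ and*

$$\mu_y(h_w=1)=\mu_y(h_{w'}=1)\quad\text{for $\nu$-almost every } y. \tag{2}$$

**Proof** If $\langle w,x\rangle\ge0$, the target $u=w$ shows $d(w,w')=0$. So $\langle w,x\rangle<0$.

Expression (1) is odd in $u$ and nonnegative for $\langle u,x\rangle\ge0$. It therefore vanishes on $x^\perp$. With $g(y)=\int(h_{w'}-h_w)\,d\mu_y$ this reads

$$\int h_u(y)g(y)\,d\nu(y)=0\qquad(u\in x^\perp).$$

Average over a standard Gaussian $u$ in $x^\perp$ shifted by $\xi$. We get $\int\operatorname{erf}(\langle \xi,y\rangle/\sqrt2)\,g\,d\nu=0$ for every $\xi\in x^\perp$. All odd Taylor coefficients of $\operatorname{erf}$ are nonzero, so all odd moments of the signed measure $g\nu$ vanish. Its even moments vanish because it is odd. Hence $g\nu=0$, which is (2).

Suppose $\langle w',x\rangle\le0$. Then on each meridian both positive sets are initial segments, and by (2) they agree up to a null set. If $x$ is an atom, both hypotheses are negative at $x$. So $d(w,w')=0$, a contradiction. ∎

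A nontrivial safe step therefore *sorts* the predictions on each meridian: it moves the positive ones toward $x$ and preserves their mass. This is an analogue of the symmetrization of Ehrhard (1983). The difficulty is that the sorted classifier must again be a halfspace. For root distributions it is, and we obtain the known algorithm with an arbitrary start.

> **Algorithm 1:** ADAPTIVEPERCEPTRON
>
> **Input:** $w\in\mathcal H$ and examples $(x_1,b_1),\dots,(x_s,b_s)$
>
> **for** $i=1,\dots,s$: **if** $b_i\langle w,x_i\rangle<0$ **then** $w\leftarrow R_{x_i}w$
>
> **return** $w$

**Proposition 2 (existence and uniqueness)** *Let $\mu$ be a root distribution.*

*(a)* ADAPTIVEPERCEPTRON *is strictly monotone.*

*(b) If $w\to w'$ is safe for $x\in\Sigma$, then $d(w',w)=0$ or $d(w',R_xw)=0$.*

**Proof** Let $\langle w,x\rangle<0\le\langle u,x\rangle$. By invariance $R_xw\in\mathcal H$, and (1) becomes

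$$\operatorname{err}_u(w)-\operatorname{err}_u(R_xw)=-\tfrac14\,\mathbb E\big[(h_u-h_u\circ R_x)(h_w-h_w\circ R_x)\big].$$

The two factors have weakly opposite signs, because

$$\langle v,z\rangle-\langle v,R_xz\rangle=2\langle v,x\rangle\langle z,x\rangle . \tag{3}$$

If $\langle u,x\rangle>0$, they equal $2$ and $-2$ near $x$, which is a set of positive mass. This proves (a). By Lemma 1 all nontrivial safe steps give the same classifier almost everywhere, which proves (b). ∎

For the linear image under $A$ the update is $w'=w-2\langle w,x\rangle Kx/\langle x,Kx\rangle$ with $K=(AA^{\mathsf T})^{-1}$. For the roots $(e_i-e_j)/\sqrt2$ of type $A$, examples are pairwise comparisons and the error is the fraction of inversions. The algorithm is then sorting by random swaps (see Olesker-Taylor (2025)).

## 4. Monotone Rules – Classification

Our main result is the converse of Proposition 2(a).

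**Theorem 3** *Let $n\ge3$ and let $\mu$ be indecomposable. A strictly monotone rule exists if and only if $\mu$ is a linear image of a root distribution.*

For finite supports it matters that the target hyperplane may pass through an example. Without such targets, small perturbations of the weights on a root system would qualify as well.

We need one more notion. An odd bijection between symmetric sets of unit vectors is a *combinatorial isomorphism* if a finite set lies in an open halfspace exactly when its image does. Such a map preserves linear independence, since vectors are independent exactly when each choice of signs puts them in an open halfspace. It also preserves the order on great circles, up to reversal. Indeed, $z$ lies on the short arc between independent $z_1,z_2$ exactly when no open halfspace contains $z_1,z_2,-z$.

Put $M=\{h_w|_\Sigma: w\in\mathcal H\}$. The theorem follows from four lemmas, proved below.

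**Lemma 4 (mirrors)** *Suppose $\mu$ has a strictly monotone rule. For each $x\in\Sigma$ there is a continuous $\mu$-preserving involution $\sigma_x$ of $\Sigma$ with these properties.*

*(a) The map $h\mapsto h\circ\sigma_x$ permutes $M$. If $\langle w,x\rangle<0$, it sends $h_w$ to $h_{w'}$, where $w'$ is the update.*

*(b) The map $\sigma_x$ is a combinatorial isomorphism. It swaps $\pm x$, preserves each meridian, and reverses the order on it.*

*(c) The group $G$ generated by all $\sigma_x$ and $z\mapsto-z$ is uniformly equicontinuous.*

**Lemma 5 (support)** *If an indecomposable $\mu$ has a strictly monotone rule, then $\Sigma$ is finite or $\Sigma=S^{n-1}$.*

**Lemma 6 (balanced steps are affine)** *Let $\Sigma=S^{n-1}$, and let $U\subset x^\perp$ not be contained in a line. Suppose that for each $a\in U$ there is $a'\in x^\perp$ such that $w=a-x$ and $w'=x-a'$ satisfy (2). Then $a'=c-\lambda a$ for some $c\in x^\perp$ and $\lambda>0$ independent of $a$.*

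**Lemma 7 (rigidity of root systems)** *Let $\Phi\subset S^{n-1}$ be an irreducible root system, $n\ge3$, and let $\psi$ be a combinatorial isomorphism from $\Phi$ onto a subset of $S^{n-1}$. Then some invertible matrix $A$ satisfies $\psi(\alpha)\in\mathbb RA\alpha$ for all $\alpha\in\Phi$.*

### 4.1. Proof of Theorem 3 with Lemmas 4–7

Sufficiency is Proposition 2. For necessity, Lemma 5 leaves two cases.

*Full support.* Fix $x$. By Lemmas 1 and 6, the rule sends each hypothesis $w=a-x$ with $a\perp x$ to a positive multiple of $w'=x-c+\lambda a$. Define a linear map by

$$S_x(y+tx)=y+(\langle c,y\rangle-\lambda t)\,x\qquad(y\perp x).$$

Then $h_{w'}(S_xz)=h_w(z)=h_{w'}(\sigma_xz)$. The directions of $\pm w'$ are dense, so $\sigma_xz=S_xz/\|S_xz\|$. Since $\sigma_x$ is an involution, $S_x^2$ is a scalar, and this scalar is $1$ as $S_x$ is the identity modulo $x$. Thus $S_x$ negates $x$ and fixes a hyperplane.

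The $S_x$ generate a group of matrices with determinant $\pm1$. If it were unbounded, the ratio of extreme singular values would be unbounded too. The group would then map arbitrarily close directions to orthogonal ones, contrary to Lemma 4(c). So it is bounded and preserves an inner product. In orthonormal coordinates for that inner product, the $S_x$ are all the orthogonal reflections. They generate $O(n)$, so $\mu$ is uniform in these coordinates.

*Finite support.* Now $M$ is the set of chambers of the hyperplanes $x^\perp$, $x\in\Sigma$. Join two chambers if exactly one hyperplane separates them. Distance in this *chamber graph* counts separating hyperplanes.

We use Theorem 2.8 of Marc (2017). Suppose the edges of a finite connected graph are partitioned into classes, and deleting any one class leaves exactly two components. Suppose that for each class some automorphism exchanges these components and swaps the ends of every edge in the class. Then the graph is isomorphic to the chamber graph of a root system.

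Group our edges by the hyperplane they cross. Deleting the class of $x^\perp$ leaves its two sides, and the automorphism $h\mapsto h\circ\sigma_x$ exchanges them. If $h$ and $h'$ differ only at $\pm x$, a positive combination of their weight vectors is orthogonal to $x$ and agrees with both elsewhere on $\Sigma$. So $h$ is constant on each meridian, and $h\circ\sigma_x=h'$. Marc's theorem therefore gives an isomorphism with the chamber graph of a root system $\Phi$.

In a chamber graph, the sets $\{h:h(x)=1\}$ are exactly the sets of vertices closer to one end of some edge than to the other. Points lie in a common open halfspace exactly when their sets intersect. Hence the graph isomorphism induces a combinatorial isomorphism $\psi:\Phi\to\Sigma$. As $\psi$ preserves independence, $\Phi$ has rank $n$ and is irreducible.

Both $\psi R_\alpha\psi^{-1}$ and $\sigma_{\psi(\alpha)}$ swap $\pm\psi(\alpha)$ and reverse the finitely many points on each meridian, so they are equal. The pullback of $\mu$ to $\Phi$ is thus a root distribution. By Lemma 7, $\mu$ is a linear image of it. ∎

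### 4.2. Proof of Lemma 4

Fix $x\in\Sigma$, a hypothesis $w$ with $\langle w,x\rangle<0$, and its update $w'$. By strict monotonicity, (1) has the sign $h_u(x)$ for every $u$. Since (1) is $d$-continuous in $u\in\mathcal H$, it follows that $d$ is a metric on $M$ and that

$$\{h\in M:h(x)=1\}\text{ is open for every }x\in\Sigma. \tag{4}$$

*Construction.* We couple two points $Z,Z'$ of law $\mu$. With probability $\mu\{\pm x\}$, let $Z$ be a random one of $\pm x$ and $Z'=-Z$. Otherwise draw a meridian proportionally to $\nu$ and a uniform $\theta\in(0,1)$, and let $Z,Z'$ be the quantiles of $\mu_y$ at $\theta$ and $1-\theta$. The pair is exchangeable.

For each $h=h_w\in M$ there is $Th\in M$ with

$$Th(x)=-h(x)\qquad\text{and}\qquad Th(Z')=h(Z)\text{ almost surely}.$$

If $h(x)=-1$, take $Th=h_{w'}$ and use Lemma 1. If $h(x)=1$, take $-T(-h)$. If $h(x)=0$, take $h$ itself, since then $h$ is constant on meridians and $x$ is no atom. The second identity determines $Th$ and shows that $T$ is an isometry. By exchangeability $T$ is an involution.

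Let $(z,z')$ lie in the support $\Gamma$ of the pair. Nonzero signs are locally constant, so $h(z)\,Th(z')\neq-1$ for all $h\in M$. Suppose $h(z)=1$ and $Th(z')=0$. Perturbing the weight vector of $Th$ gives $k\in M$ close to $Th$ with $k(z')=-1$. Then $Tk$ is close to $h$, so $Tk(z)=1$ by (4). This is a contradiction. By negation and exchangeability we conclude that $h(z)=Th(z')$ for all $h\in M$.

As $M$ separates points, the compact set $\Gamma$ is the graph of a continuous $\mu$-preserving involution $\sigma_x$ of $\Sigma$, and $h\circ\sigma_x=Th$. This proves (a).

It also shows that $\sigma_x$ is a combinatorial isomorphism with $\sigma_xx=-x$. The two points of any pair in $\Gamma$ lie on a common closed meridian, so $\sigma_x$ preserves meridians. It maps the arc from $x$ to $z$ into the arc from $-x$ to $\sigma_xz$, and hence reverses their order. This proves (b).

*Equicontinuity.* We first strengthen (4):

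$$h_k\to h\text{ in }M,\quad p_k\to p\text{ in }\Sigma,\quad h(p)=1\quad\Longrightarrow\quad h_k(p_k)=1\text{ for large }k. \tag{5}$$

Choose an open neighborhood $N$ of $p$ in $\Sigma$ on which $h=1$ and whose span $L$ has minimal dimension. Represent $h_k$ on $L$ by a unit vector $u_k\in L$. This is possible because $\mu(L)>0$. If (5) fails, then along a subsequence $u_k\to u$ with $\langle u,p\rangle\le0$.

We have $\langle u,\cdot\rangle\ge0$ on $N$, since otherwise the $h_k$ would differ from $h$ on a fixed set of positive mass. So $\langle u,p\rangle=0$. For $z\in\Sigma$ near $p$, the point $-\sigma_pz$ also lies in $N$, and modulo $p$ it is a negative multiple of $z$. Hence $\langle u,z\rangle=0$ for all such $z$. This contradicts the minimality of $L$ and proves (5).

If (c) fails, there are $g_k\in G$ and $z_k,z_k'\to z$ with $g_kz_k\to p$ and $g_kz'_k\to p'\ne p$. Choose $h\in M$ with $h(p)=1$ and $h(p')=-1$. The group acts on $M$ by isometries. So by (5) there is $\eta>0$ such that, for large $k$, every function within $\eta$ of $h\circ g_k$ equals $1$ at $z_k$ and $-1$ at $z_k'$. By total boundedness, one function $h_0$ is within $\eta/2$ of infinitely many $h\circ g_k$. After a small perturbation, $h_0(z)\ne0$. But then $h_0(z_k)=h_0(z_k')$ for large $k$, a contradiction. ∎

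### 4.3. Proof of Lemma 5 with Lemma 4

Write $S(L)$ for the unit sphere of a subspace $L$. We first show:

$(\ast)$ *If $z_k\ne z_k'$ in $\Sigma$ have a common limit and their spans converge to a plane $P$, then $S(P)\subset\Sigma$.*

Put $p_0=z_k$, $p_1=z_k'$ and $p_{j+1}=-\sigma_{p_j}p_{j-1}$. By Lemma 4(b), these points of $\Sigma$ move in one direction along a great circle. All consecutive pairs are images of each other under $G$. By Lemma 4(c), the step lengths are bounded below for fixed $k$, and their supremum tends to zero as $k\to\infty$. So the points go around the circle with vanishing gaps, which proves $(\ast)$.

For $z\in\Sigma$, let $V_z$ be the set of $v\perp z$ with $S(\operatorname{span}(z,v))\subset\Sigma$. If $v_1,v_2\in V_z$ and $v_1+v_2\neq0$, apply $(\ast)$ to the directions of $z+v_1/k$ and $z-v_2/k$. This gives $v_1+v_2\in V_z$. Hence $L_z=\mathbb Rz+V_z$ is the largest subspace through $z$ whose unit sphere lies in $\Sigma$. By maximality, any two such subspaces are equal or meet only in $0$.

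Suppose $z_k\to z$ with $z_k\in\Sigma\setminus L_z$. Apply $(\ast)$ to a subsequence of the $z_k$ and their normalized projections onto $L_z$. This yields a unit vector of $V_z$ orthogonal to $L_z$, which is impossible. So $S(L_z)$ is open in $\Sigma$. By compactness, $\Sigma$ is a finite disjoint union $S(L_1)\cup\dots\cup S(L_m)$. Each $\sigma_x$ permutes these spheres, since they give the connected components of $\Sigma/\pm$.

Let $\Sigma$ be infinite, say $\dim L_1\ge2$, and let $x\in S(L_1)$. Then $\sigma_x$ preserves $S(L_1)$. If it maps $S(L_j)$ to a different $S(L_i)$, then $L_i+L_j=L_j+\mathbb Rx$, and this space meets $L_1$ exactly in $\mathbb Rx$. So this happens for only finitely many $x$. For every other $x$, the map $\sigma_x$ fixes $\Sigma\setminus L_1$ pointwise, because a meridian meets each $L_j$, $j\ge2$, at most once.

Suppose $L_1\cap(L_2+\dots+L_m)\ne0$. Adding points of $\Sigma\setminus L_1$ one at a time, we find a set whose span meets $L_1$ in a single line $\mathbb Rv$, $\|v\|=1$. As $\sigma_x$ preserves dependence and meridians, $\sigma_xv=v$ for all but finitely many $x\in S(L_1)$. Letting $x\to v$ gives $\|\sigma_xv-\sigma_xx\|\to2$, contrary to Lemma 4(c). So the intersection is $0$, and indecomposability forces $L_1=\mathbb R^n$. ∎

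This also settles indecomposable distributions on the circle. If the support is full, there are no atoms, because $p_0,p_2,p_4,\dots$ have equal mass. If it is finite, the weights are invariant under reversal about each point. In either case $\mu$ is the image of a root distribution under an odd homeomorphism of the circle. Conversely, such homeomorphisms preserve half circles and hence strictly monotone rules.

### 4.4. Proof of Lemma 6

Equation (2) reads $\mu_y(t<\langle a,y\rangle)=\mu_y(t>\langle a',y\rangle)$. Let $a\ne b$ lie in $U$, and take any nonempty open set of directions $y$ with $\langle a-b,y\rangle>0$. By full support, a subset of positive $\nu$-measure satisfies $\mu_y(\langle b,y\rangle<t<\langle a,y\rangle)>0$. Almost every such $y$ has $\langle a'-b',y\rangle<0$.

This inequality thus holds on a dense subset of the hemisphere $\langle a-b,y\rangle>0$. It follows that $a'-b'=-\lambda_{ab}(a-b)$ with $\lambda_{ab}>0$. Summing around a nondegenerate triangle shows that its three factors agree. Every further point of $U$ forms a nondegenerate triangle with two vertices of a fixed one, and the claim follows. ∎

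### 4.5. Proof of Lemma 7

The lemma is probably folklore, but we include a proof. For $n=3$, regard the pairs $\pm\alpha$ as points of the projective plane. We must show that $\psi$ is a projective map.

The six points of $A_3$ are the intersections of four lines in general position, and any two such quadruples of lines are projectively equivalent. The system $B_3$ consists of the points $e_i\pm e_j$, which form $A_3$, and the points $e_i$. Each $e_i$ is the intersection of the lines through $e_i\pm e_j$ and through $e_i\pm e_k$, so its image is determined.

The 15 points of $H_3$ are the intersections of six lines. With one line at infinity, the others are the sides of a regular pentagon $P_0\dots P_4$. Each diagonal is parallel to a side. This is a collinearity among the 15 points, so it also holds for the image pentagon once the image of that line is put at infinity. Choose affine coordinates with $P_0=(0,0)$, $P_1=(1,0)$, $P_4=(0,1)$. The relations

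$$P_4P_2\parallel P_0P_1,\qquad P_1P_3\parallel P_0P_4,\qquad P_1P_4\parallel P_2P_3,\qquad P_0P_3\parallel P_1P_2$$

give $P_2=(s,1)$, $P_3=(1,s)$ and $s(s-1)=1$. Four of the sides have slopes $0,s,-1,\infty$, so the order at infinity determines the sign of $s$ and hence $s$. The two pentagons are therefore affinely equivalent.

For general $n$, say that $A$ *fits* a simple system $\Delta$ if it induces $\psi$, up to scalars, on the roots in the span of any two elements of $\Delta$. The Coxeter diagram is a tree, and each edge lies in a path on three vertices. By the case $n=3$, a linear map induces $\psi$ on the plane of each edge. Scale these maps along the tree so that they agree on shared vertices. They define an invertible $A$. It fits $\Delta$, since the plane of two nonadjacent simple roots contains only these roots and their negatives.

If $A$ fits $\Delta$, then it induces $\psi$ on the span of any three elements of $\Delta$. For a disconnected triple, every root in the span lies in the span of two of them. For a connected triple, some linear $A'$ induces $\psi$. On the plane of each of the two edges, $A$ and $A'$ agree on at least three lines and so are proportional. The two factors are equal because the planes intersect.

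Consequently $A$ also fits $R_\alpha\Delta$ for each $\alpha\in\Delta$. Such moves reach every simple system, and every root belongs to one. ∎

## 5. Monotone Rules – Skipping Examples

A rule that is only monotone may ignore most counterexamples and wait for a convenient one. For finite supports this always works, since crossing a single wall of the current chamber is safe. For positive Lipschitz densities it does not help.

Call $w$ *stuck* if, for $\mu$-almost every $x$, each safe step from $w$ has $d(w,w')=0$. For a positive density this means that $w'$ is a positive multiple of $w$. A learner that starts at a stuck hypothesis and takes only safe steps almost surely keeps its classifier forever, even if it is randomized or depends on time.

**Theorem 8** *Let $n\ge3$, and let $\mu$ have a positive Lipschitz density $f$. Extend $f$ to $\mathbb R^n\setminus\{0\}$ homogeneously of degree $-n$, and put $q=f^{-2/n}$. Let $O$ be the set of $w\neq0$ for which $q|_{w^\perp}$ is not a quadratic form. Then almost every $w\in O$ is stuck. The set $O$ is open, and it is nonempty unless $\mu$ is a linear image of the uniform distribution.*

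The theorem covers the direction of a random vector with any even log-concave density, since $f^{-1/n}$ is then a norm (Ball (1988)). For the solid cube, $q$ is a multiple of $\|z\|_\infty^2$, so almost every hypothesis is stuck.

For independent $z,x$, define the continuous function $\tau_x(z)$ by

$$\int_{-\infty}^0f(z+tx)\,dt=\int_{\tau_x(z)}^\infty f(z+tx)\,dt,$$

and put $z^x=z+\tau_x(z)x$. The point $z^x$ does not depend on the length of $x$. Let $\mathcal P$ be the Borel set of pairs $(w,x)$ with $\langle w,x\rangle<0$ for which $\tau_x$ is linear on $w^\perp$.

In the coordinates $(y,t)$ the density of $\mu$ is $f(y+tx)$. So for $w=a-x$ and $w'=x-a'$, Equation (2) says that

$$\int_{-\infty}^{\langle a,y\rangle}f(y+tx)\,dt=\int_{\langle a',y\rangle}^\infty f(y+tx)\,dt, \tag{6}$$

by continuity for all nonzero $y\perp x$. Equivalently, $\tau_x(y+\langle a,y\rangle x)=\langle a'-a,y\rangle$. Thus $(w,x)\in\mathcal P$ exactly when such an $a'$ exists. By Lemma 1, this is necessary for a nontrivial safe step.

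**Lemma 9 (equal densities)** *Almost every $(w,x)\in\mathcal P$ has the following properties.*

*(a) The function $\tau_x$ is not identically zero on $w^\perp$, and $f(z^x)=f(z)$ for all nonzero $z\in w^\perp$.*

*(b) For almost every $z\in w^\perp$, $f$ is differentiable at $z^x$ and $\langle\nabla f(z^x),x\rangle\ne0$.*

### 5.1. Proof of Theorem 8 with Lemma 9

Let $W=w^\perp$, and let $X$ be the set of $v\in W$ for which $(w,v-w)$ lies in $\mathcal P$ and satisfies (a) and (b). By Fubini's theorem, $X$ has positive measure for almost every $w$ that is not stuck. We show that $q|_W$ is then a quadratic form.

Let $v\in X$ be a density point, and put $x=v-w$ and $\tau=\tau_x|_W$. Given $\xi\in W$, choose $v_k\in X$ with $k(v_k-v)\to\xi$, and put $\tau_k=\tau_{v_k-w}|_W$. Take $z$ as in (b), and write $p=\nabla f(z^x)$ and $\eta_k=\tau_k(z)-\tau(z)$, so that $\eta_k\to0$. By (a), $f$ has the same value at $z^{v_k-w}$ and $z^x$. Hence

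$$\eta_k\langle p,x\rangle+\tau_k(z)\langle p,v_k-v\rangle=o(|\eta_k|+1/k),$$

and therefore

$$-k\eta_k\longrightarrow B(\xi,z):=\tau(z)\frac{\langle p,\xi\rangle}{\langle p,x\rangle}.$$

The left side is linear in $z$, and the right side is linear in $\xi$. So $B$ extends to a bilinear form on $W$. Put $C(\xi,z)=B(\xi,z)+\tau(\xi)\tau(z)$ and $Q(z)=C(z,z)$. Differentiating $f(z)=f(z+\tau(z)x)$ within $W$ gives, for almost every $z$,

$$\partial_\xi f(z)=\langle p,\xi\rangle+\tau(\xi)\langle p,x\rangle=\frac{\langle p,x\rangle}{\tau(z)}\,C(\xi,z).$$

So $\partial_\xi q(z)=\kappa(z)C(\xi,z)$ for a scalar $\kappa(z)$. Euler's identity gives $2q=\kappa Q$, and in particular $Q\neq0$. It follows that

$$\partial_\xi\Big(\frac Qq\Big)(z)=\frac{C(z,\xi)-C(\xi,z)}{q(z)} \tag{7}$$

almost everywhere. As $Q/q$ is locally Lipschitz and the right side is continuous, (7) holds on all of $W\setminus\{0\}$.

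Integrate (7) around a circle $z=e_1\cos\theta+e_2\sin\theta$ in $W$. The numerator is the constant $C(e_1,e_2)-C(e_2,e_1)$, and $q>0$, so this constant is zero. Hence $C$ is symmetric, and $Q/q$ is a nonzero constant on the connected set $W\setminus\{0\}$. So $q|_W$ is quadratic.

Finally, a continuous function is a quadratic form exactly when it satisfies the parallelogram law (Jordan and von Neumann (1935)). A violation survives small rotations, so $O$ is open. If $O$ is empty, then $q$ is quadratic on $\mathbb R^n$, because any two vectors lie in a hyperplane. Then $f(z)$ is proportional to $\|A^{-1}z\|^{-n}$ for some $A$, which is the density of a linear image of the uniform distribution. ∎

### 5.2. Proof of Lemma 9

By Rademacher's theorem $\nabla f$ exists almost everywhere, and by Euler's identity it is nonzero. So for almost every unit vector $x$, the set $N_x$ on which $\nabla f$ is undefined or orthogonal to $x$ is null. Fix such an $x$ and let $U=\{a\in x^\perp:(a-x,x)\in\mathcal P\}$. By Fubini's theorem it suffices to prove (a) and (b) for almost every $a\in U$. We may assume that $U$ has positive measure, and Lemma 6 gives $a'=c-\lambda a$ on $U$.

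With this substitution, both sides of (6) are $C^1$ functions of $a$ that agree on $U$. Their gradients agree at each density point $a\in U$, so

$$f(y+\langle a,y\rangle x)=\lambda f(y+\langle a',y\rangle x)\qquad\text{for all nonzero }y\perp x.$$

Since $n\ge3$, we can take $y\perp a-a'$ and find $\lambda=1$. This proves (a), except possibly at the single point with $a'=a$.

As $z$ ranges over $w^\perp$, the point $z^x$ ranges linearly over the hyperplane $(x-a')^\perp$. For almost every $a'$ this hyperplane meets $N_x$ in a null set. Since $a'=c-a$, (b) follows. ∎

## 6. Monotone Rules – Rate of Convergence

On all distributions of Theorem 3, the forced rule also learns quickly.

**Theorem 10** *Let $\mu$ be a root distribution and $u\in\mathcal H$. From any initial hypothesis, the expected error of* ADAPTIVEPERCEPTRON *after $s$ independent examples is at most $160n/s$. Hence $\lceil320n/\epsilon\rceil\lceil\log_2(1/\delta)\rceil$ examples give error at most $\epsilon$ with probability at least $1-\delta$.*

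On the sphere this removes the term $\log\frac1\epsilon$ from the bound of Schmalhofer (2020), and for constant $\delta$ it matches the lower bound of Long (1995). The main point is that one bound covers every root distribution. Like Schmalhofer we track an inner product, but between the vectors

$$\chi(w)=\mathbb E[h_w(z)\,z]$$

of Chow (1961) instead of the weight vectors. By invariance, for $x\in\Sigma$,

$$\langle\chi(w),x\rangle=\tfrac12\,\mathbb E\big[(h_w(z)-h_w(R_xz))\langle z,x\rangle\big]. \tag{8}$$

By (3) this has the sign of $\langle w,x\rangle$. So $h_{\chi(w)}=h_w$ on $\Sigma$.

**Lemma 11 (Chow distance and error)** *For a root distribution and $u,w\in\mathcal H$,*

$$\|\chi(u)-\chi(w)\|^2\ge\frac{\operatorname{err}_u(w)^2}{5n}.$$

### 6.1. Proof of Theorem 10 with Lemma 11

We have $\chi(R_xw)=R_x\chi(w)$. The group generated by the reflections is transitive on the chambers, or on the sphere, so $r=\|\chi(w)\|$ does not depend on $w$. Put $N(v)=\mathbb E|\langle v,z\rangle|$. Then $N(\chi(w))=r^2$. Moreover $N(v)=\langle v,\chi(v)\rangle\le r\|v\|$ on $\mathcal H$, and the bound extends to all $v$ by continuity.

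Let $a=\chi(u)$, $b=\chi(w)$, $\Psi=\|a-b\|^2$ and $e=\operatorname{err}_u(w)>0$. Put $m(z)=\min(|\langle a,z\rangle|,|\langle b,z\rangle|)$ if $w$ misclassifies $z$, and $m(z)=0$ otherwise. Then

$$2\,\mathbb E[m]=N(a)+N(b)-N(a+b)\ge2r^2-r\sqrt{4r^2-\Psi}\ge\Psi/4 .$$

A counterexample $z$ lowers $\Psi$ by $4|\langle a,z\rangle\langle b,z\rangle|\ge4m(z)^2$. By the Cauchy–Schwarz inequality and Lemma 11, the expected decrease per example is at least

$$\frac{4\,\mathbb E[m]^2}{e}\ge\frac{\Psi^2}{16e}\ge\gamma\,\Psi^{3/2},\qquad\gamma=\frac1{16\sqrt{5n}} .$$

The final bound also holds if $e=0$, since then $\Psi=0$.

Let $\psi_s$ be the expectation of $\Psi$ after $s$ examples. Jensen's inequality gives $\psi_{s+1}\le\psi_s-\gamma\psi_s^{3/2}$, and hence $\psi_{s+1}^{-1/2}\ge\psi_s^{-1/2}+\gamma/2$. So $\sqrt{\psi_s}\le2/(\gamma s)$, and the expected error is at most $\sqrt{5n\psi_s}\le160n/s$.

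By Markov's inequality, each block of $\lceil320n/\epsilon\rceil$ examples reaches error at most $\epsilon$ with conditional probability at least $1/2$. By monotonicity one successful block suffices. ∎

### 6.2. Proof of Lemma 11

Let $e=\operatorname{err}_u(w)$. On the sphere, $\|\chi(u)-\chi(w)\|=2r\sin(\pi e/2)\ge2re$ with $r=\mathbb E|z_1|\ge\sqrt{2/(\pi n)}$, which suffices.

An irreducible root system has at most two orbits. Let $\Omega$ be one of them, with mass $p$ per root. Let $D$ be the set of $z\in\Omega$ with $h_u(z)=1$ and $h_w(z)=-1$. This orbit contributes $e_\Omega=2p|D|$ to the error and $v_\Omega=4p\sum_{z\in D}z$ to $\chi(u)-\chi(w)$. We claim that

$$\sum_{z,z'\in D}\langle z,z'\rangle\ge\frac1{10}\sum_{z,z'\in D}\langle z,z'\rangle^2\ge\frac{|D|^2}{10n}. \tag{9}$$

The second inequality compares the Frobenius norm and the trace of $\sum_{z\in D}zz^{\mathsf T}$.

For the first, the diagonal terms are immediate, and we group the pairs $z\ne z'$ by the plane they span. In such a plane $\Omega$ is a regular $2l$-gon, and $D$ consists of $k\le l$ consecutive vertices. If $k=2$, their inner product lies in $[0,1]$ and is at least its square. If $k\ge3$, the sum over the $k(k-1)$ ordered pairs is

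$$\frac{\sin^2(k\pi/2l)}{\sin^2(\pi/2l)}-k\ge\frac{4k^2}{\pi^2}-k\ge\frac{k(k-1)}{10}.$$

This proves (9), and so $\|v_\Omega\|^2\ge2e_\Omega^2/(5n)$.

Identity (8) also holds for the restriction of $\mu$ to $\Omega$. It gives $\langle v_\Omega,z\rangle\ge0$ for every root $z$ with $h_u(z)=1$ and $h_w(z)=-1$. So the vectors of two orbits have a nonnegative inner product, and

$$\|\chi(u)-\chi(w)\|^2\ge\frac2{5n}\sum_\Omega e_\Omega^2\ge\frac{e^2}{5n}.\qquad∎$$

## 7. Conclusions and Open Problems

Strict monotonicity determines both the algorithm and the distribution. For indecomposable distributions in dimension at least three, the algorithm is the reflection perceptron and the distribution is a root distribution, up to a linear map. An error of order $n/s$ then follows.

Three questions remain. Does Theorem 8 have an analogue for every density, including densities that vanish somewhere? How many examples must a rule see at once before it can learn monotonically under further densities? Which distributions admit a randomized rule whose error decreases on every counterexample in expectation over its own coins?
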